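\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathbb V}

\begin{document}
\title{Asymptotically Exact Inference under Covariate-Adaptive Randomization\\ Using Covariates from Outside the Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers tests about population average treatment effects in experiments with several treatments, under randomization schemes that may forbid some joint assignments, as matched pairs and tuples do. Known exact tests for matched designs need matches that become perfect in the limit. We show that match quality is irrelevant if the researcher can rerun the scheme using covariates of units outside the experiment. We assume i.i.d.\ units, bounded outcomes, assignment probabilities bounded away from zero, an assignment covariance matrix of bounded operator norm, and imbalances that are asymptotically normal given the covariates and the scheme's random seed. The covariates, their dimension and their relation to the outcomes are unrestricted. First, if the number of outside units grows faster than the sample size $n$, the whole sampling distribution of the inverse-probability-weighted estimator can be estimated consistently, uniformly over all such schemes and populations. When outcomes have non-vanishing residual variance, this gives asymptotically exact tests, even if the limit is not normal. Second, under an additional stability condition, $o(n)$ outside units suffice for a consistent variance estimator and an exact Wald test. Neither result changes the design or uses further outcomes. The growth condition in the first result is necessary for estimating the distribution, and the second result is false with no outside units.
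\end{abstract}

\section{Introduction}

This paper asks which covariate-adaptive randomization schemes permit exact inference on average treatment effects. Following \citet{bcs18,bcs19}, we call a test exact if its rejection probability under the null hypothesis tends to the nominal level. \citet{bcs19} construct exact tests for multiple treatments, with target proportions that may differ across a fixed number of strata. The key step is to estimate a variance component that measures how treatment effects differ between strata. This is possible because every stratum has many units in every arm. Later work lets the number of strata grow \citep{xinma} or, for a family of biased-coin schemes, the number of balanced covariates \citep{taozhang}.

Finer designs meet an obstacle familiar from survey sampling. The variance involves products of outcomes of two units, and a product cannot be estimated directly if the design never reveals both outcomes \citep{ht,aronowsamii}. One response is to settle for an upper bound on the variance; see \citet{imai}, \citet{fogarty} and \citet{laplacian}. The other is to assume that units in the same and in neighboring blocks become close in their covariates. This restores exactness; see \citet{abadieimbens}, \citet{brs}, \citet{blt} and \citet{cyt21}. \citet{cyt26} shows, however, that matching no longer achieves uniformly vanishing imbalance once the number of covariates is of order $\log n$, and the variance estimator he proposes for that regime is conservative.

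We show that under random sampling the obstacle can be removed with no condition on match quality. Call two units \emph{tied} if some joint assignment is much less likely for them than under independence. In the schemes we consider, a unit is tied to fewer than $k$ others, for some constant $k$. Suppose a scheme nearly always ties a given unit to every sampled unit with covariates in a set $\Gamma$. Then the sample can seldom contain $k$ units in $\Gamma$. Under random sampling it follows that the sample seldom contains even one. So the ties that a scheme can insist on are negligible, and every other kind of pair is sometimes observed untied. To weight the untied pairs correctly, we rerun the scheme using covariates of \emph{spare} units, which come from the same population but take no part in the experiment.

Our first result, Theorem \ref{th:frame}, uses many more than $n$ spare units. It gives a uniformly consistent estimator of the sampling distribution and, if outcomes have residual variance, an exact test. It assumes bounded outcomes, assignment probabilities bounded below, bounded operator norm of the assignment covariance, and conditional asymptotic normality of imbalances. The conditions on the scheme hold for matched tuples formed by any algorithm. They also hold for stratified block randomization with any number of data-driven strata and treatment shares bounded below. Our second result, Theorem \ref{th:few}, needs only $o(n)$ spare units, but adds a stability condition. Theorem \ref{th:lower} shows that the growth condition in the first result is necessary for estimating the distribution, and that the second result fails without spare units. We know of no earlier exact test for arbitrary matched designs that does not restrict match quality.

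The proofs adapt several known devices: the weak regularity argument of \citet{fk}, subsampling \citep{politisromano}, Gaussian deconvolution \citep{stefanski}, and polynomial extrapolation as used for unseen species \citep{goodtoulmin,wuyang}. The two impossibility results use, respectively, a contiguity argument in the manner of \citet{leeb} and secret sharing \citep{shamir}.

Section \ref{sec:setup} gives the setup. Sections \ref{sec:frame} and \ref{sec:few} treat many and few spare units. Section \ref{sec:single} contains the impossibility results, and Section \ref{sec:practice} discusses scope. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

Let $\mathcal A$ be the set of treatments, $\mathcal A_0=\{0\}\cup\mathcal A$ and $d=|\mathcal A_0|$. Unit $i$ has covariates $Z_i$ in a standard Borel space and a vector of potential outcomes $y_i=(y_{ia}:a\in\mathcal A_0)$. The pairs $(y_i,Z_i)$, $1\le i\le N$, are i.i.d.\ with distribution $Q$, and $W$ denotes all of them. Both $Q$ and the covariate space may change with $n$. Let $\mu=E[y_i]$ and $\theta=(\mu_a-\mu_0:a\in\mathcal A)=\Delta\mu$. We test
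\begin{equation}\label{eq:null}
H_0:\Psi\theta=c
\end{equation}
at level $\alpha\in(0,1)$, for a fixed matrix $\Psi$ of full row rank.

A \emph{scheme} is a measurable map from an ordered list of $n$ covariate values and an independent random seed to a distribution on $\mathcal A_0^n$. A \emph{run} on a set of $n$ units orders them uniformly at random, draws a seed and evaluates the map. A run needs covariates only. The experiment is a run on a set $S$ of $n$ units, followed by a draw of assignments $(A_i:i\in S)$ from the resulting distribution. Since units are i.i.d., the random order is no restriction. The researcher knows the scheme and the distribution it returned. She observes $Z_1,\dots,Z_N$, and $A_i$ and $Y_i=y_{iA_i}$ for $i\in S$. The other $N-n$ units are spare.

Let $E_A$ denote expectation over the assignments alone. For a given run, define
\[
\pi_{ia}=E_A[I\{A_i=a\}],\qquad \xi_{ia}=\frac{I\{A_i=a\}}{\pi_{ia}}-1,\qquad \kappa_{ij}^{ab}=E_A[\xi_{ia}\xi_{jb}],
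\]
and let $\Sigma=E_A[\xi\xi']$, an $nd\times nd$ matrix. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm.

\begin{assumption}\label{as:bounded}
$|y_{ia}|\le1$ for all $a\in\mathcal A_0$.
\end{assumption}

\begin{assumption}\label{as:scheme}
For constants $\underline\pi>0$ and $K\ge1$, and functions $\epsilon_n$ with $\epsilon_n(x)\to0$ for each $x>0$:
\begin{enumerate}[(a)]
\item $\pi_{ia}\ge\underline\pi$ in every run;
\item $\|\Sigma\|\le K$ in every run;
\item $E\Big[\sup_{|v|_\infty\le x}\big|E_A[e^{\ii v'\xi/\sqrt n}]-e^{-v'\Sigma v/(2n)}\big|\Big]\le\epsilon_n(x)$ for each $x>0$.
\end{enumerate}
\end{assumption}

Part (c) plays the role of Assumption 4.1(c) in \citet{bcs19}. It does not require $\Sigma$ to settle down in any sense, and joint assignment probabilities may be zero. Let $\mathcal M_n$ be the set of pairs of a distribution and a scheme that satisfy both assumptions, with $d$, $\underline\pi$, $K$ and $(\epsilon_n)$ held fixed. For tests we also need some noise.

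\begin{assumption}\label{as:noise}
$E[\var[y_{ia}|Z_i]]\ge\underline\sigma^2$ for all $a\in\mathcal A_0$ and a fixed $\underline\sigma>0$.
\end{assumption}

\begin{example}\label{ex:blocks}{\it (Small blocks)}
An arbitrary algorithm partitions the sample into blocks of bounded size and chooses an assignment distribution for each block subject to (a). Blocks are assigned independently. Then $\Sigma$ is block diagonal with bounded entries, which gives (b), and (c) is Lyapunov's theorem. This covers matched pairs and tuples, incomplete blocks, and proportions that vary with the covariates.
\end{example}

\begin{example}{\it (Stratified block randomization)}
An arbitrary algorithm forms strata of any sizes $n(s)$ and chooses counts $n_a(s)\ge\underline\pi n(s)$. Assignment is uniform given the counts and independent across strata. Then (b) holds with $K=2d/\underline\pi$. For (c), a stratum with $n(s)\le n^{1/4}$ contributes $O(n^{-1/4})$ to $v'\xi/\sqrt n$. In a larger stratum, center $v$ for each arm, which does not change $v'\xi$. Generate the assignment by drawing independent labels and reassigning randomly chosen surplus units. Reassignment changes the stratum's sum by a centered term of variance $O(\sqrt{n(s)})$, and these variances add up to $o(n)$. Lyapunov's theorem applies to what remains.
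\end{example}

Our estimator is $\hat\theta_n=\Delta\hat\mu_n$, where
\[
\hat y_{ia}=\frac{I\{A_i=a\}Y_i}{\pi_{ia}},\qquad \hat\mu_n=\frac1n\sum_{i\in S}\hat y_i .
\]
Under stratified block randomization it equals the ``fully saturated'' regression estimator of \citet{bcs19}. Let $J_n$ be the distribution of $\sqrt n(\hat\mu_n-\mu)$ and $\varphi_n$ its characteristic function. For a run on $S$, define $d\times d$ matrices by $\Omega_{ab}=\frac1n\sum_{i,j\in S}\kappa^{ab}_{ij}y_{ia}y_{jb}$ and $\V=\Omega+\frac1n\sum_{i\in S}y_iy_i'-\mu\mu'$. The covariance matrix of $J_n$ is $E[\V]$, and
\begin{equation}\label{eq:V}
\V_{ab}=\frac{I\{a=b\}}n\sum_{i\in S}\frac{y_{ia}^2}{\pi_{ia}}+\frac1n\sum_{i\ne j\in S}\kappa_{ij}^{ab}y_{ia}y_{jb}-\mu_a\mu_b .
\end{equation}
No term of \eqref{eq:V} multiplies two different potential outcomes of one unit. Only the middle sum is hard to estimate.

Distinct units $i,j$ in a run are \emph{tied} if $\kappa_{ij}^{ab}<-1/2$ for some $a,b$. Let $X_{ij}$ indicate a tie, with $X_{ij}=0$ if $i$ or $j$ is not in the run. Each row of $\Sigma$ has norm at most $K$. Hence
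\begin{equation}\label{eq:degree}
\sum_jX_{ij}\le k-1,\qquad k\equiv\lceil4dK^2\rceil+1 .
\end{equation}
For distinct $i,j\in S$ that are not tied in the experiment, let
\[
g_{ij}^{ab}=\frac{\hat y_{ia}\hat y_{jb}}{1+\kappa_{ij}^{ab}},
\]
so that $E_A[g^{ab}_{ij}]=y_{ia}y_{jb}$. For all other pairs let $g_{ij}^{ab}=0$.

\section{Inference with Many Spare Units}\label{sec:frame}

In this section $N/n\to\infty$. Under Assumption \ref{as:scheme}, $\V$ can remain random in the limit and can be correlated with the sampling error. Thus $J_n$ need not be close to normal, and we estimate all of it.

The estimator has two tuning parameters: $\eta\in(0,1)$, and $f\in(0,1/2]$ with $1/f$ an integer. Discard spare units until $N=n/f$, and number the remaining units at random. Then $S$ is a uniformly drawn $n$-subset of $\{1,\dots,N\}$, independent of $W$. Stars refer to an independent run on a new uniformly drawn $n$-subset $S^*$, and $P^*$ and $E^*$ integrate over that run only. The distribution of the starred run is known from the covariates.

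First, sort the possible tie matrices into classes $\ell$ so that
\begin{equation}\label{eq:classes}
\sum_\ell P^*\{X^*\in\ell\}\,\big\|\cov^*[X^*\mid X^*\in\ell]\big\|\le\eta n,
\end{equation}
where $X^*$ is viewed as a vector. Lemma \ref{lem:classes} constructs such classes, and their number is bounded in terms of $k$ and $\eta$. Let $\hat\ell$ be the class of the experiment, and define
\[
\omega_{ij}(\ell)=\frac{P^*\{X^*_{ij}=1\mid X^*\in\ell\}}{f^2},\qquad
\mathcal G_\ell=\{(i,j):\omega_{ij}(\ell)>1-f^k\}.
\]
Roughly, $\omega_{ij}(\ell)$ is the chance that a sampled pair is tied, and $\mathcal G_\ell$ contains the pairs that are nearly always tied.

Second, estimate the matrix $\V^*$ of each simulated run by
\begin{equation}\label{eq:Vstar}
\hat\V^*_{ab}=\frac{I\{a=b\}}{nf}\sum_{i\in S\cap S^*}\frac{\hat y_{ia}Y_i}{\pi^*_{ia}}
+\frac1{nf^2}\sum_{\substack{i\ne j\in S^*\\ (i,j)\notin\mathcal G_{\hat\ell}}}\frac{\kappa^{*ab}_{ij}\,g_{ij}^{ab}}{1-\omega_{ij}(\hat\ell)}-\hat\mu_{n,a}\hat\mu_{n,b}.
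\end{equation}

Third, account for dependence between $\V^*$ and the sampling error. For $v,w\in\mathbf R^N$ with averages $\bar v,\bar w$, let
\[
L^*(v)=\frac1{\sqrt n}\sum_{i\in S^*}(v_i-\bar v),\quad
s(v,w)=(1-f)\Big(\frac{v'w}N-\bar v\bar w\Big),\quad
\Phi^*(v)=e^{\ii L^*(v)+s(v,v)/2}.
\]
For $t\in\mathbf R^d$, let $\hat u_i=t'\hat y_i/f$ if $i\in S$ and $\hat u_i=0$ otherwise. Set
\[
\hat\varphi_n(t)=E^*\Big[\Phi^*(\hat u)\,e^{-(t'\hat\V^*t)_+/2}\Big].
\]

Finally, let $D(\varphi,\tilde\varphi)$ be the integral of $\min\{1,|\varphi-\tilde\varphi|\}$ against the standard normal distribution on $\mathbf R^d$. Let $\mathcal J$ be the set of distributions on $\mathbf R^d$ with second moment at most $d(K+1)$; it contains $J_n$. Let $\hat J_n$ be the first member of a fixed countable dense subset of $\mathcal J$ whose characteristic function minimizes $D(\hat\varphi_n,\cdot)$ to within $1/n$. Let $\hat c_n$ be the $1-\alpha$ quantile of $|\Psi\Delta G|_\infty$ for $G\sim\hat J_n$.

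\begin{theorem}\label{th:frame}
Suppose $N/n\to\infty$. There are sequences $f_n$ and $\eta_n$, depending only on $d$, $\underline\pi$, $K$, $(\epsilon_n)$ and the sequence of values of $N$, such that
\[
\sup_{\mathcal M_n}E[\rho(\hat J_n,J_n)]\to0,
\]
where $\rho$ is the Prokhorov metric. Moreover,
\[
P\{\sqrt n|\Psi(\hat\theta_n-\theta)|_\infty>\hat c_n\}\to\alpha
\]
uniformly over the members of $\mathcal M_n$ that satisfy Assumption \ref{as:noise}. In particular, over those members, the test that rejects \eqref{eq:null} when $\sqrt n|\Psi\hat\theta_n-c|_\infty>\hat c_n$ is exact.
\end{theorem}

\begin{remark}
The theorem does not work by learning $E[y_i|Z_i]$, which cannot be estimated uniformly over $\mathcal M_n$. Its main ingredient is Lemma \ref{lem:ties}, which shows that the pairs omitted from \eqref{eq:Vstar} are negligible for every scheme. That lemma uses only \eqref{eq:degree} and random sampling.
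\end{remark}

\section{Inference with Few Spare Units}\label{sec:few}

With $o(n)$ spare units, a simulated run can differ from the experiment in only a few units, so it may break very few ties. We compensate by extrapolation. Because extrapolation magnifies fluctuations, we need the following law of large numbers.

\begin{assumption}\label{as:stable}
For a given sequence $\gamma_n\to0$:
\begin{enumerate}[(a)]
\item $E\|\V-E[\V]\|^2\le\gamma_n$;
\item for every $r\ge1$, every set $B$ of units from an i.i.d.\ sequence, and every $r$ runs on $n$-element sets containing $B$, with independent orders and seeds, the tie indicators satisfy
\[
E\Big[\sup_{|c_{ij}|\le1}\var\Big[\frac1n\sum_{i,j\in B}c_{ij}\prod_{l=1}^rX^{(l)}_{ij}\;\Big|\;Z_B\Big]\Big]\le r^3\gamma_n,
\]
where $Z_B=(Z_i:i\in B)$.
\end{enumerate}
\end{assumption}

\begin{example}
Take a scheme as in Example \ref{ex:blocks} that ignores the order and the seed; tie-breaking variables may be included in $Z_i$. Let $D_n$ count the units whose block, or whose block's assignment distribution, changes when one unit is redrawn. If $E[D_n^2]=o(n)$, the Efron--Stein inequality gives Assumption \ref{as:stable} with $\gamma_n$ a multiple of $E[(D_n+1)^2]/n$. This holds for any matching algorithm applied separately within fixed covariate cells whose expected sizes are uniformly $o(\sqrt n)$.
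\end{example}

The estimator has one tuning parameter, $\beta\in(0,1/(2k^2)]$. For $1\le h\le k-1$, let $R_h$ be the smallest even integer that is at least $8k\beta^{-5}R_1\cdots R_{h-1}$, and let
\[
\sigma_h=\frac{\beta}{2kR_1\cdots R_h},\qquad m_h=\lfloor\sigma_hn\rfloor,\qquad
q_h(\sin^2\vartheta)=1-\Big(\frac{\sin R_h\vartheta}{R_h\sin\vartheta}\Big)^2 .
\]
The last formula defines a polynomial $q_h(x)=\sum_{r=1}^{R_h-1}a_{hr}x^r$ with no constant term. Since $R_h$ is even, $|\sin R_h\vartheta|\le R_h|\sin\vartheta\cos\vartheta|$. Therefore
\begin{equation}\label{eq:q}
\max\Big\{x,\,1-\frac1{R_h^2x}\Big\}\le q_h(x)\le1\quad\text{on }(0,1],\qquad R_h^2\sigma_h\ge4\beta^{-4}.
\end{equation}

Split $S$ at random into batches of sizes $m_1,\dots,m_{k-1}$ and a remainder $B$. Take a rooted tree of depth $k-1$ in which each vertex $v$ at depth $h-1$ has children $v1,\dots,vR_h$. Give each vertex at depth $h\ge1$ its own batch of $m_h$ units. The path of first children receives the batches from $S$, and all other vertices receive spare units. For each leaf $v$, perform a run on the union of $B$ and the batches leading to $v$, and call its tie matrix $X^v$. For the first leaf, this run is the experiment itself. For distinct $i,j\in B$, define
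\[
T^v_{ij}=1-X^v_{ij}\ \text{ at a leaf},\qquad
T^v_{ij}=\sum_{r=1}^{R_h-1}a_{hr}\prod_{l=1}^rT^{vl}_{ij}\ \text{ at depth }h-1,
\]
and let $T_{ij}$ be the value at the root. Every product contains the first child, so $T_{ij}=0$ whenever $i$ and $j$ are tied in the experiment.

Perform one more run, marked by a dagger, on $B$ and $n-|B|$ new spare units. Our estimator is
\[
\hat\V_{ab}=\frac{I\{a=b\}}n\sum_{i\in B}\frac{\hat y_{ia}Y_i}{\pi^\dagger_{ia}}+\frac1n\sum_{i\ne j\in B}\kappa^{\dagger ab}_{ij}\,T_{ij}\,g^{ab}_{ij}-\hat\mu_{n,a}\hat\mu_{n,b}.
\]
It uses at most $2\sum_hR_1\cdots R_hm_h\le\beta n$ spare units.

\begin{theorem}\label{th:few}
There is a sequence $\beta_n\to0$, depending only on $d$, $\underline\pi$, $K$, $(\epsilon_n)$ and $(\gamma_n)$, such that, if $N-n\ge\beta_nn$,
\[
E\|\hat\V-E[\V]\|\to0
\]
uniformly over the members of $\mathcal M_n$ that satisfy Assumption \ref{as:stable}. Uniformly over those that also satisfy Assumption \ref{as:noise} and \eqref{eq:null},
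\[
P\big\{n(\Psi\hat\theta_n-c)'(\Psi\Delta\hat\V\Delta'\Psi')^{-1}(\Psi\hat\theta_n-c)>\chi^2_{\mathrm{rank}(\Psi),1-\alpha}\big\}\to\alpha .
\]
\end{theorem}

\section{The Case of a Single Treatment: What Cannot Be Done}\label{sec:single}

Spare units are needed even with one treatment and blocks of size two.

\begin{theorem}\label{th:lower}
Let $|\mathcal A|=1$. Choose the constants in Assumption \ref{as:scheme} to admit every scheme in Example \ref{ex:blocks} with blocks of size at most two and $\pi_{ia}=1/2$.
\begin{enumerate}[(a)]
\item If $\liminf N/n<\infty$, no estimator of $J_n$ is consistent in the Prokhorov metric uniformly over $\mathcal M_n$.
\item There is a sequence $\gamma_n\to0$ such that, if $N=n$, no estimator of $n\var[\hat\theta_n]$ is consistent uniformly over the members of $\mathcal M_n$ that satisfy Assumption \ref{as:stable}.
\end{enumerate}
Both statements hold although the scheme is known.
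\end{theorem}

For this class, Theorem \ref{th:frame} and part (a) show that $J_n$ is uniformly estimable if and only if $N/n\to\infty$.

\section{Implications for Empirical Practice}\label{sec:practice}

Our results suggest keeping two things that are often discarded: the code that produced the assignment, and baseline covariates for units randomly left out of the experiment. Under our assumptions, these remove the need to choose between fine stratification and exact inference.

The results establish what is possible and are not yet practical procedures. We give no rates of convergence, the tuning sequences come from a diagonal argument, and both estimators are expensive to compute. Assumption \ref{as:scheme} excludes deterministic allocation and, in general, rerandomization with a fixed acceptance probability. Under Assumption \ref{as:stable} we show that $o(n)$ spare units suffice and that zero do not; the smallest sufficient number remains open.

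\appendix

\section{Additional Notation}

In the proofs of Theorems \ref{th:frame} and \ref{th:few} and in Appendix \ref{app:aux}, we fix the tuning parameters and an arbitrary sequence of members of $\mathcal M_n$. A bound on a limit superior that holds along every such sequence holds uniformly. Constants $C$ depend only on $d$, $\underline\pi$, $K$ and their displayed arguments, and are nondecreasing in $|t|$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on the tuning parameters and $t$. A matrix is \emph{tame} if its operator norm has a nonrandom bound that is $O(1)$.

In the setting of Section \ref{sec:frame}, we write $I_i=I\{i\in S\}$, $\delta=f^k$ and $u_i=t'y_i$. We write $\V^*(\ell)$ for the matrix \eqref{eq:V} of the starred run with the terms $(i,j)\in\mathcal G_\ell$ deleted.

\section{Proof of Main Theorems}

Applying Assumption \ref{as:scheme}(c) with $v_{ia}=t_ay_{ia}$ gives
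\begin{equation}\label{eq:cf}
\varphi_n(t)=E\Big[\exp\Big(\frac{\ii}{\sqrt n}\sum_{i\in S}t'(y_i-\mu)-\frac{t'\Omega t}2\Big)\Big]+o(1).
\end{equation}

\subsection{Proof of Theorem \ref{th:frame}}

Fix $t$. Let $F_\ell=\exp(-(t'\V^*(\ell)t)_+/2)$ and $F=\exp(-(t'\V^*t)_+/2)$. Note that $|\Phi^*(\hat u)|\le C(t,f)$, whereas $|\Phi^*(u)|\le C(t)$. We make three substitutions:
\begin{align*}
E\big|\hat\varphi_n(t)-E^*[\Phi^*(\hat u)F_{\hat\ell}]\big|&\le C(t,f)\sqrt\eta+o(1),\\
E\big|E^*[(\Phi^*(\hat u)-\Phi^*(u))F_{\hat\ell}]\big|&=o(1),\\
E\big|E^*[\Phi^*(u)(F_{\hat\ell}-F)]\big|&\le C(t)\sqrt f+o(1).
\end{align*}
The first and third follow from Lemma \ref{lem:V}. The second follows from Lemma \ref{lem:weak}, summed over the boundedly many classes.

Next, $s(u,u)-(1-f)t'\var[y_i]t$ and $t'(\V^*-\Omega^*-\var[y_i])t$ tend to zero in $L^1$. Also, $L^*(u)$ differs from $n^{-1/2}\sum_{i\in S^*}t'(y_i-\mu)$ by $\sqrt n(\bar u-t'\mu)$, whose second moment is at most $C(t)f$. So, up to an $L^1$ error of $C(t)\sqrt f+o(1)$, $E^*[\Phi^*(u)F]$ equals
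\[
E^*\Big[\exp\Big(\frac{\ii}{\sqrt n}\sum_{i\in S^*}t'(y_i-\mu)-\frac{t'\Omega^*t}2\Big)\Big].
\]
This is a $U$-statistic of order $n$ in $N$ i.i.d.\ units, with kernel bounded by one. Its variance is at most $n/N=f$ \citep{hoeffding}, and its mean is $\varphi_n(t)+o(1)$ by \eqref{eq:cf}. Hence
\[
\limsup_nE|\hat\varphi_n(t)-\varphi_n(t)|\le C(t)\sqrt f+C(t,f)\sqrt\eta .
\]
By Fatou's lemma and dominated convergence, $\limsup_n\sup_{\mathcal M_n}E[D(\hat\varphi_n,\varphi_n)]$ can be made arbitrarily small by choosing first $f$ and then $\eta$. A diagonal argument gives $f_n\ge n/N$ and $\eta_n$ along which the supremum tends to zero.

The set $\mathcal J$ is weakly compact, and $D$ is a weakly continuous metric on it. Thus $D$ and $\rho$ are uniformly equivalent on $\mathcal J$. The $D$-distance from $\hat J_n$ to $J_n$ is at most $2D(\hat\varphi_n,\varphi_n)+1/n$. This proves the first claim.

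For the second, let $\psi'\ne0$ be a row of $\Psi\Delta$. Condition on the covariates, the run and the assignments. Then $\sqrt n\psi'\hat\mu_n$ is a sum of independent terms of size $O(n^{-1/2})$. Its variance is at least
\[
\sum_a\frac{\psi_a^2}n\sum_{i\in S}(1+\xi_{ia})\var[y_{ia}|Z_i]\ge\underline\sigma^2|\psi|^2-o_P(1).
\]
Let $H_n$ be the distribution function of $\sqrt n|\Psi(\hat\theta_n-\theta)|_\infty$. The Berry--Esseen theorem and a union bound over rows give $\limsup_n\sup_x(H_n(x+e)-H_n(x-e))\to0$ as $e\to0$. With the first claim, this shows that the estimate of $H_n$ obtained from $\hat J_n$ is consistent in the supremum norm. For each small $e>0$, $\hat c_n$ therefore lies between the $1-\alpha-e$ and $1-\alpha+e$ quantiles of $H_n$ with probability tending to one. The largest jump of $H_n$ tends to zero, so the claim follows. \qed

\subsection{Proof of Theorem \ref{th:few}}

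Fix $a,b$, and let $c_{ij}=\kappa_{ij}^{\dagger ab}y_{ia}y_{jb}$. Then $|c_{ij}|\le K$ and $\sum c_{ij}^2\le K^2n$. Sums over pairs below run over distinct $i,j\in B$.

Since $q_h(1)=1$, $T_{ij}-1$ is a fixed linear combination of nonempty products of the indicators $X^v_{ij}$. By \eqref{eq:degree}, the matrix $(T_{ij}-1)$ has $O(1)$ nonzero entries, each $O(1)$, in every row and column. Both parts of Lemma \ref{lem:quad} therefore apply. Using $T_{ij}X_{ij}=0$,
\[
\frac1n\sum\kappa_{ij}^{\dagger ab}T_{ij}g^{ab}_{ij}-\frac1n\sum c_{ij}T_{ij}\to0\quad\text{in }L^1 .
\]
Given $Z_B$, the array $(c_{ij})$ is independent of the runs in the tree. By Assumption \ref{as:stable}(b), we may replace $T_{ij}$ in the second sum by $p_{ij}=E[T_{ij}|Z_B]$, with an error that vanishes in $L^2$.

Lemma \ref{lem:tree} gives, for large $n$,
\[
E\Big[\sum(1-p_{ij})^2\Big]\le\beta E\Big[\sum(1-p_{ij})\Big]+\sum P\{p_{ij}<1-\beta\}\le\beta kn .
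\]
By the Cauchy--Schwarz inequality, replacing $p_{ij}$ by one costs at most $C\sqrt\beta$ in $L^1$.

By Assumption \ref{as:scheme}(b), we may also replace $\hat y_{ia}Y_i=(1+\xi_{ia})y_{ia}^2$ by $y_{ia}^2$ and $\hat\mu_n$ by $\mu$. What remains is \eqref{eq:V} for the daggered run, restricted to $B$. Restoring the at most $\beta n$ omitted units changes it by at most $C\sqrt\beta$, because $\|\Sigma^\dagger\|\le K$. Now $\V^\dagger$ has the same distribution as $\V$, so Assumption \ref{as:stable}(a) yields
\[
\limsup_nE\|\hat\V-E[\V]\|\le C\sqrt\beta .
\]
A diagonal argument gives $\beta_n$.

Assumption \ref{as:stable}(a) also implies $\Omega-E[\Omega]\to0$ in probability. By \eqref{eq:cf} and Lyapunov's theorem, $\varphi_n(t)-\exp(-t'E[\V]t/2)\to0$. Taking expectations of the conditional variance in the previous proof gives $\psi'E[\V]\psi\ge\underline\sigma^2|\psi|^2$ for every $\psi$. The second claim follows by passing to subsequences along which $E[\V]$ converges. \qed

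\subsection{Proof of Theorem \ref{th:lower}}

\emph{Part (a).} Let $Z_i=\pm1$ with $P\{Z_i=1\}=1/2+h/\sqrt n$ for $h\in\{0,1\}$, and let $y_{i0}=y_{i1}=Z_i$. If $\sum_{i\in S}Z_i>0$, the scheme forms as many pairs with equal covariates as possible and treats one unit in each. Unpaired units, and all units if the sum is not positive, are assigned by fair coins.

In the first case $\sqrt n\hat\theta_n=O(n^{-1/2})$. In the second it is asymptotically $N(0,4)$ given the covariates. The first case has limiting probability $P\{N(0,1)\le2h\}$, so $h=0$ and $h=1$ give different limit distributions. Along a subsequence with $N=O(n)$, the Kullback--Leibler divergence between the two distributions of the data is bounded. No test separates them with vanishing errors, whereas a uniformly consistent estimator would.

\emph{Part (b).} Let $n$ be even. We construct two priors on $Q$. Give labels $u=1,\dots,M$ independent Bernoulli$(1/2)$ types $\tau_u$. For each $n$-subset $U$ of labels, draw a perfect matching of $U$, independently given the types. Under the first prior it is uniform. Under the second it is uniform among the matchings with the fewest mixed-type pairs.

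Encode the matchings of $U$ as residues modulo their number. Give the members of $U$ residues $z_{u,U}$, drawn uniformly subject to summing to the code of the chosen matching. Under $Q$, a unit draws $u$ uniformly. Its covariates are $u$ and $(z_{u,U}:U\ni u)$, and its potential outcomes are $y_{i1}=\tau_u$ and $y_{i0}=0$. If the sampled labels are distinct, the scheme decodes their matching and treats one unit per pair. Otherwise it uses fair coins. The scheme is the same under both priors.

Fix $n$ and let $M\to\infty$. Probabilities under $Q$ that concern types and matchings are averages over tuples of labels, and terms with disjoint tuples are independent. These probabilities therefore converge, in prior probability, to those of a limiting model. In that model types are i.i.d., and matchings of distinct samples are independent given the types. The same holds conditionally on $Z_B$ when $|B|<n$, with the types in $B$ held fixed.

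We check Assumption \ref{as:stable} in the limiting model. Only $\V_{11}$ is nonzero. By \eqref{eq:V}, it tends in $L^2$ to $1-\frac14-\frac14=\frac12$ under the first prior and to $1-\frac12-\frac14=\frac14$ under the second. This gives part (a) of the assumption.

Part (b) of the assumption is trivial if $|B|=n$. Runs on two distinct sets share $O(1)$ pairs in expectation, which covers every product involving distinct sets. Runs on the same set coincide, so it remains to treat $r=1$. Given the types, $\sum c_{ij}X_{ij}$ is a function of one or two uniform permutations that changes by $O(1)$ under a transposition. Its variance is thus $O(n)$. Given the types, a pair is matched with probability $1/(n-1)$ under the first prior. Under the second, when the share of each type is $1/2+o(1)$, the probability is $(2+o(1))/n$ for equal types and $O(n^{-2})$ otherwise. So the conditional mean is determined by the types in $B$ up to $o(n)$, uniformly in $(c_{ij})$ and $B$.

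Only finitely many configurations of one or two runs are involved for each $n$. We may therefore choose $M_n$ and $\gamma_n\to0$ so that, with prior probability tending to one, Assumption \ref{as:stable} holds and $n\var[\hat\theta_n]$ is within $o(1)$ of $1/2$ or $1/4$, respectively. We also take $M_n/n^2\to\infty$, so that the sampled labels are distinct with probability tending to one.

Now consider the data, averaged over each prior. For every $U$ other than the sample, some residue is unobserved, so the observed ones are independent uniform noise. The residues for the sample reveal only its matching. Under both priors that matching is uniform. Given it and the assignments, the treated outcomes are exchangeable, and the distribution of their sum depends on neither. The sum is therefore sufficient for telling the priors apart.

Under the first prior the sum is Binomial$(n/2,1/2)$. Under the second it is half a Binomial$(n,1/2)$ variable, rounded up or down by a fair coin. By the local central limit theorem, the total variation distance tends to that between $N(0,2)$ and $N(0,1)$, which is below one. A uniformly consistent variance estimator would force it to tend to one. \qed

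\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:srs}
In the setting of Section \ref{sec:frame}, the following hold conditionally on $W$, uniformly given the stated bounds.
\begin{enumerate}[(a)]
\item Consider a sum of $O(n)$ terms of size $O(1)$, each depending on $O(1)$ of the $I_i$, with each $I_i$ entering $O(1)$ terms. It is within $O(\sqrt n)$ in $L^2$ of its mean under independent Bernoulli$(f)$ sampling.
\item If $(c_{ij})$ is fixed and tame with zero diagonal, then $\frac1n\sum c_{ij}(I_iI_j-f^2)\to0$ in $L^1$.
\item If $|v|_\infty=O(1)$, then $E^*[e^{\ii L^*(v)}]=e^{-s(v,v)/2}+o(1)$.
\item If $v$ is fixed and $|v|_\infty=O(1)$, then $\frac1n\sum_{i\in S}(1+\xi_{ia})v_i-\bar v\to0$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in \citet{hajek}, obtain the sample from a Bernoulli$(f)$ sample by adding or removing uniformly chosen units. The number changed is $O(\sqrt n)$ in $L^2$.

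Under Bernoulli sampling, the sums in (a) and (b) have variance $O(n)$. The coupling changes the first by $O(\sqrt n)$ in $L^2$ and the second by $O(n^{3/4})$ in $L^1$. For (c), center $v$. The changed units form a uniform subset given their number, so the coupling changes $L^*(v)$ by $O(n^{-1/4})$ in $L^2$. Lyapunov's theorem applies to the Bernoulli sum. In (d), sampling contributes variance $O(1/n)$, and so does assignment by Assumption \ref{as:scheme}(b).
\end{proof}

\begin{lemma}\label{lem:quad}
Let $(c_{ij})$ be tame.
\begin{enumerate}[(a)]
\item If the rows and columns of $(e_{ij})$ have Euclidean norm $O(1)$, then $(c_{ij}(1+e_{ij}))$ is tame.
\item If $(c_{ij})$ is independent of the assignments given $W$ and the experiment's run, then
\[
\frac1n\sum_{i\ne j\in S}c_{ij}\big(g_{ij}^{ab}-(1-X_{ij})y_{ia}y_{jb}\big)\to0\quad\text{in }L^1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
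(a) By the Cauchy--Schwarz inequality, the absolute row and column sums of $(c_{ij}e_{ij})$ are $O(1)$. Schur's test applies.

(b) We may set the diagonal of $(c_{ij})$ to zero. The factor $(1-X_{ij})/(1+\kappa^{ab}_{ij})$, read as zero for tied pairs, is within $X_{ij}+2|\kappa_{ij}^{ab}|$ of one. By (a), the expression equals $\frac1n\sum\tilde c_{ij}(1+\xi_{ia})(1+\xi_{jb})$ minus its $E_A$-mean, with $\tilde c$ tame. Its linear part has variance $O(1/n)$. Its quadratic part is a difference of two centered forms $H-E_A[H]$, where $H=\xi'\Lambda\xi/n$ and $\Lambda$ is tame and positive semidefinite.

For $\lambda\in\{1,2\}$, let $v\sim N(0,\lambda\Lambda)$ be independent of the assignments. Then
\[
E_A[e^{-\lambda H/2}]=E_vE_A[e^{\ii v'\xi/\sqrt n}].
\]
Let $v^x$ be $v$ with entries clipped to $[-x,x]$. Clipping changes each of $E_A[e^{\ii v'\xi/\sqrt n}]$ and $e^{-v'\Sigma v/(2n)}$ by at most $\sqrt{K/n}\,|v-v^x|$. The mean of this bound tends to zero as $x\to\infty$, uniformly in $n$. Assumption \ref{as:scheme}(c) thus lets us replace the inner expectation by $e^{-v'\Sigma v/(2n)}$.

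Over $v$, the variable $v'\Sigma v/n$ has mean $\lambda E_A[H]$ and variance $O(1/n)$. So $E_A[e^{-\lambda H/2}]-e^{-\lambda E_A[H]/2}\to0$ in $L^1$ for both values of $\lambda$. It follows that $e^{-H/2}-e^{-E_A[H]/2}\to0$ in $L^2$. Since $H$ is bounded, $H-E_A[H]\to0$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:classes}
There is a partition satisfying \eqref{eq:classes}, determined by the covariates and the scheme, whose size is bounded in terms of $k$ and $\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:degree}, $|X^*|^2\le kn$. Start with one class. If \eqref{eq:classes} fails, take a top unit eigenvector $e_\ell$ of the conditional covariance in each class. Split the class by dividing the range of $e_\ell'X^*$ into at most $2\sqrt{k/\eta}+2$ intervals of length $\sqrt{\eta n}$.

Within a new class, $e_\ell'X^*$ has variance at most $\eta n/4$. By the law of total variance, $E^*\big|E^*[X^*\mid\text{class}]\big|^2$ grows by at least $3\eta n/4$. It cannot exceed $kn$, so the process stops within $4k/(3\eta)$ steps. Classes of probability zero are ignored.
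\end{proof}

\begin{lemma}\label{lem:ties}
Let $x_i$ be $f$ times the degree of $i$ in $\mathcal G_{\hat\ell}$. Then $\frac1N\sum_ix_i\le2k$ and
\[
\limsup_nE\Big[\frac1N\sum_i\min\{x_i,1\}\Big]\le Cf .
\]
\end{lemma}

\begin{proof}
Each pair in $\mathcal G_\ell$ is tied with conditional probability above $(1-\delta)f^2\ge f^2/2$. By \eqref{eq:degree}, degrees are at most $2k/f^2$, and $f^2|\mathcal G_\ell|\le2kn$, where pairs are ordered. This gives the first claim.

Let $\nu_i$ be the number of $\mathcal G_{\hat\ell}$-neighbors of $i$ in $S$. If $i\in S$ and $\nu_i\ge k$, one of them is not tied to $i$. Hence
\[
\sum_iI_i\,I\{\nu_i\ge k\}\le\sum_{(i,j)\in\mathcal G_{\hat\ell}}I_iI_j-\sum_{(i,j)\in\mathcal G_{\hat\ell}}X_{ij}.
\]
Take expectations. The last sum has mean at least $(1-\delta)f^2E|\mathcal G_{\hat\ell}|$. For the other two, apply Lemma \ref{lem:srs}(a) to each of the boundedly many graphs $\mathcal G_\ell$. Let $b(x)$ be the probability that a Binomial$(x/f,f)$ variable is at least $k$. We obtain
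\[
fE\Big[\sum_ib(x_i)\Big]\le\delta f^2E|\mathcal G_{\hat\ell}|+O(\sqrt n)\le2k\delta n+O(\sqrt n).
\]

If $x\ge kf$, divide the $x/f$ trials into $k$ groups of size at least $x/(2kf)$. Requiring a success in each gives
\[
b(x)\ge\big(1-e^{-x/(2k)}\big)^k\ge\Big(\frac{\min\{x,1\}}{4k}\Big)^k .
\]
Thus $\min\{x,1\}\le kf+4kb(x)^{1/k}$ in every case. By Jensen's inequality, the limit superior is at most $kf+4k(2k\delta)^{1/k}\le Cf$.
\end{proof}

\begin{lemma}\label{lem:V}
With expectations that include the starred run,
\[
\limsup_nE\|\hat\V^*-\V^*(\hat\ell)\|\le\frac{C\sqrt\eta}{f^2\delta},\qquad
\limsup_nE\|\V^*(\hat\ell)-\V^*\|\le C\sqrt f .
\]
\end{lemma}

\begin{proof}
The first term of \eqref{eq:Vstar} is consistent by Lemma \ref{lem:srs}(d), and so is the last because $\hat\mu_n-\mu\to0$ in $L^2$. For the middle term, define
\[
c_{ij}(\ell)=\frac{\kappa_{ij}^{*ab}\,I\{(i,j)\notin\mathcal G_\ell\}}{f^2(1-\omega_{ij}(\ell))}
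\]
for distinct $i,j\in S^*$, and zero otherwise. Let $\tilde c_{ij}(\ell)=c_{ij}(\ell)y_{ia}y_{jb}$. The factor $I\{(i,j)\notin\mathcal G_\ell\}/(1-\omega_{ij}(\ell))$, read as zero on $\mathcal G_\ell$, is within $\omega_{ij}(\ell)/\delta$ of one. Also $\sum_j\omega_{ij}(\ell)\le k/f^2$. So both arrays are tame by Lemma \ref{lem:quad}(a).

By Lemma \ref{lem:quad}(b), the middle term is within $o(1)$ in $L^1$ of
\[
\frac1n\sum\tilde c_{ij}(\hat\ell)(I_iI_j-X_{ij}).
\]
Condition on $W$ and the starred run. By Lemma \ref{lem:srs}(b), applied to each class, we may replace $I_iI_j$ by $f^2$. Since $\sum\tilde c_{ij}(\ell)^2\le K^2n/(f^4\delta^2)$, \eqref{eq:classes} shows that replacing $X_{ij}$ by $f^2\omega_{ij}(\hat\ell)$ has mean squared error at most $K^2\eta/(f^4\delta^2)$. The result is the middle term of $\V^*(\hat\ell)$. This proves the first bound.

For the second, let $\nu_i^*$ count the $\mathcal G_{\hat\ell}$-neighbors of $i$ in $S^*$. Rows of $\Sigma^*$ have norm at most $K$, so the deleted terms total at most $\frac Kn\sum_{i\in S^*}\sqrt{\nu_i^*}$. The $E^*$-mean of this is at most $\frac KN\sum_i\sqrt{x_i}$. Write $x_i=\min\{x_i,1\}\max\{x_i,1\}$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem:ties}.
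\end{proof}

\begin{lemma}\label{lem:weak}
If $F$ is a function of $W$ and the starred run with $|F|\le1$, then $E^*[(\Phi^*(\hat u)-\Phi^*(u))F]\to0$ in $L^2$.
\end{lemma}

\begin{proof}
Condition on $W$ and work in the Hilbert space $L^2(P^*)$. For $v,w$ with entries $O(1)$, Lemma \ref{lem:srs}(c) applied to $v-w$ gives
\[
\langle\Phi^*(v),\Phi^*(w)\rangle=e^{s(v,w)}+o(1).
\]
Let $\tilde u$ be a copy of $\hat u$ from a conditionally independent experiment. By Lemma \ref{lem:srs}(d), each of $s(\hat u,\tilde u)$, $s(\hat u,u)$ and $s(u,\tilde u)$ is $s(u,u)+o_P(1)$.

Let $\zeta=\Phi^*(\hat u)-\Phi^*(u)$ and $\tilde\zeta=\Phi^*(\tilde u)-\Phi^*(u)$. Then $\langle\zeta,\tilde\zeta\rangle$ is bounded and tends to zero in probability. The second-moment operator of $\zeta$ has squared Hilbert--Schmidt norm $E|\langle\zeta,\tilde\zeta\rangle|^2$. Therefore
\[
E\big|E^*[\zeta F]\big|^2\le\big(E|\langle\zeta,\tilde\zeta\rangle|^2\big)^{1/2}\to0.\qedhere
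\]
\end{proof}

\begin{lemma}\label{lem:tree}
In the setting of Section \ref{sec:few}, let $p_{ij}=E[T_{ij}|Z_B]$. Then $0\le p_{ij}\le1$ and $\sum_{j\ne i}(1-p_{ij})\le k-1$. For all large $n$, $P\{p_{ij}<1-\beta\}\le\beta/n$.
\end{lemma}

\begin{proof}
Fix $i,j$ and a path from the root to a leaf. Let $\mathcal F_h$ be generated by $Z_B$ and the covariates in the first $h$ batches on the path. Let $P_h$ be the conditional mean given $\mathcal F_h$ of $T^v_{ij}$, for $v$ the vertex at depth $h$. Sibling subtrees are conditionally i.i.d., so
\[
P_{h-1}=q_h(E[P_h|\mathcal F_{h-1}]),\qquad P_0=p_{ij}.
\]
Here $P_{k-1}$ is the conditional probability that $i$ and $j$ are not tied. By \eqref{eq:q}, every $P_h$ lies in $[0,1]$ and $P_0\ge E[P_{k-1}|Z_B]$. With \eqref{eq:degree}, this gives the first two claims.

Now fix the covariates in $B\setminus\{j\}$, and let $\Gamma$ be the set of values of $Z_j$ for which $P_0<1-\beta$. It suffices to show that $\Gamma$ has probability at most $\beta/n$. Suppose not. Let $\tilde E$ refer to the distribution in which $Z_j$ and one uniformly chosen member of each batch on the path are drawn conditionally on lying in $\Gamma$. These $k$ units are exchangeable in the run, and at most $k-1$ of them are tied to $i$. Hence
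\[
\tilde E[P_{k-1}]\ge1/k .
\]

Let $\nu$ count the members of batch $h$ in $\Gamma$, and let $\lambda=E[\nu]$. For large $n$, $\lambda\ge\beta\sigma_h/2$. The modified distribution of the batch has density $\nu/\lambda$, whose second moment is at most $1+1/\lambda\le4/(\beta\sigma_h)$. Put $M_h=\tilde E[P_h|\mathcal F_{h-1}]$. The Cauchy--Schwarz inequality and $P_h^2\le P_h$ give
\[
E[P_h|\mathcal F_{h-1}]\ge\beta\sigma_hM_h^2/4 .
\]
By \eqref{eq:q}, $M_h\ge\beta$ therefore implies $P_{h-1}\ge1-\beta^3/M_h^2\ge1-\beta$. In particular, $P_{h-1}\ge M_h-\beta$ in every case.

Iterating, $\tilde E[M_1]=\tilde E[P_1]\ge1/k-(k-2)\beta\ge\beta$. So $M_1\ge\beta$ for some value of $Z_j$ in $\Gamma$. At that value $P_0\ge1-\beta$, contradicting the definition of $\Gamma$.
\end{proof}

\end{document}
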